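\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Complexity Proof for a Second-Order Descent Algorithm\\ for Equality Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the $\mathcal O(\epsilon^{-3/2})$ iteration bound of Pei, Wang, Fu and Li for their adaptive second-order descent algorithm (ASODA), under their hypothesis that the regularization parameter stays bounded. The proof has two lemmas, and neither involves $\epsilon$. They show that a combined feasibility, gradient and curvature residual has a bounded sum over the successful iterations. The original statement leaves the accuracy of the Hessian approximation unspecified, and two examples show that it is false without some condition of this kind. We prove it under the Hessian inequality on which the original argument rests. We also prove it, without assuming that inequality, for the Lagrangian Hessian at bounded least-squares multipliers. The hard case is covered by changing one constant.
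\end{abstract}

\section{Introduction}\label{sec1}

Second-order methods for nonconvex optimization are commonly compared by the number of iterations they need to reach approximate stationarity. Without constraints, cubic regularization finds a point with gradient norm at most $\epsilon$ and curvature at least $-\sqrt\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations \cite{NP,CGT}. The homogeneous methods of Zhang et al.\ \cite{HSODM} and He et al.\ \cite{HSODF} reach the same order with steps obtained from eigenvalue problems.

For equality constraints, Pei, Song and Zhu \cite{PSZ} combined cubic regularization with the composite steps of trust-region SQP methods \cite{Vardi,BSS}. Recently, Pei, Wang, Fu and Li \cite{ASODA} proposed ASODA, in which the tangential step comes from a homogeneous model. Their main result \cite[Theorem 3.2]{ASODA} is an $\mathcal O(\epsilon^{-3/2})$ iteration bound, under the hypothesis that the regularization parameter has an upper bound $\kappa_{\rm h}=\mathcal O(1)$. It is reached after nineteen lemmas and a corollary. The argument bounds the step lengths, waits for the penalty parameter to settle, and separates infeasible from nearly feasible iterations. For the latter it bounds the tangential step below in terms of $\epsilon$, compares it with the normal step, and differentiates the reduced-gradient map.

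In this paper, we give a proof that needs none of these steps. It follows the single quantity
\[
E_k:=\|c(x_k)\|+\|d_k\|^3,
\]
where $c$ is the constraint function and $d_k$ is the whole trial step. The sum of $E_k$ over the successful iterations is bounded (Lemma \ref{lem:sum}). The reduced gradient is controlled by two consecutive terms of this sum (Lemma \ref{lem:grad}), and the other two residuals by one term. The normal and tangential steps never have to be compared, because the sum already accounts for the constraint violation. The tolerance enters only in the final count.

One point in the statement needs correction. In \cite{ASODA} the model Hessian is described as the Lagrangian Hessian or an approximation of it, but the listed assumptions only make it bounded. The proof there uses an accuracy inequality, \eqref{G5b} below, which does not follow from those assumptions. Section \ref{sec4} shows that the theorem does not follow from them either. We therefore state the requirement explicitly, in two alternative forms. One is a standard condition on the Hessian and the multipliers. The other is \eqref{G5b} itself, so our theorem covers every run to which the original argument applies.

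The closest other work is that of Dimou and O'Neill \cite{DO}, who had earlier obtained the bound $\mathcal O(\max\{\epsilon_c^{-1},\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ for a related composite-step method with least-squares multipliers. Their method has a different penalty update and takes second-order correction steps against the Maratos effect. The hypothesis $\kappa_{\rm h}=\mathcal O(1)$ sets that difficulty aside, and we do not replace that part of their analysis. The tools used below are classical. Summing cubed step lengths and bounding the next gradient by the squared step is the scheme of Nesterov and Polyak \cite{NP}. Dividing the merit function by the penalty parameter is a device from trust-region SQP theory \cite[Section 15.4]{TR}, also used in \cite{ASODA}. Our contribution is to show that these two ideas suffice for ASODA.

Section \ref{sec2} recalls the algorithm, and Section \ref{sec3} contains the proof. The examples are in Section \ref{sec4}, and Section \ref{sec5} concludes.

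\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $[a]_+:=\max\{a,0\}$. The relation $a\lesssim b$ means that $a\le\kappa b$, where $\kappa>0$ depends only on the fixed parameters of the algorithm, the constants in the assumptions, and $f(x_0)$. Such constants never depend on $\epsilon$ or on the iteration index.

\section{Description of the ASODA algorithm}\label{sec2}

The algorithm in this section is that of \cite{ASODA}. It addresses the problem
\[
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,
\]
where $c:\mathbb R^n\to\mathbb R^m$. Let $\mathcal L(x,y):=f(x)-y^Tc(x)$ and $g:=\nabla f$. Let $A$ be the Jacobian of $c$, and let the columns of $Q(x)$ be an orthonormal basis of the null space of $A(x)$. A subscript $k$ denotes evaluation at $x_k$, and every $A_k$ has full row rank. The symmetric matrix $H_k$ is the model Hessian, $h_k$ is the regularization parameter, and $\sigma_k:=\sqrt{h_k}$.

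The trial step is $d_k=n_k+p_k$. Let $n_k^c$ be the minimum-norm solution of $A_kn+c_k=0$. The normal step is $n_k=\alpha_kn_k^c$, where, for a fixed $\beta\in(0,1]$,
\begin{equation}\label{alpha}
\min\Big\{1,\frac{\beta}{\|n_k^c\|\sqrt{\sigma_k}}\Big\}\le\alpha_k\le
\min\Big\{1,\frac{1}{\|n_k^c\|\sqrt{\sigma_k}}\Big\},
\end{equation}
and $\alpha_k=1$ if $c_k=0$. The tangential step has the form $p_k=Q_kp_k^Q$. Hence $n_k\perp p_k$ and $c_k+A_kd_k=(1-\alpha_k)c_k$.

To obtain $p_k^Q$, set $g_k^Q:=Q_k^T(g_k+H_kn_k)$ and $H_k^Q:=Q_k^TH_kQ_k$, and solve the generalized homogeneous model
\begin{equation}\label{ghm}
\min_{\|[v;t]\|\le1}[v;t]^TF_k[v;t],\qquad
F_k:=\begin{bmatrix}H_k^Q&g_k^Q\\(g_k^Q)^T&\delta_k\end{bmatrix}.
\end{equation}
By the trust-region optimality conditions \cite{Sorensen}, a feasible $[v;t]$ is a solution exactly when some $\theta_k\ge0$ satisfies
\[
F_k+\theta_kI\succeq0,\qquad (F_k+\theta_kI)[v;t]=0,\qquad \theta_k(\|[v;t]\|-1)=0.
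\]
If $t\ne0$, the algorithm takes $p_k^Q=v/t$ and $\sigma_k=\theta_k/\|p_k^Q\|$. The first block row and the leading block then give
\begin{equation}\label{opt}
Q_k^T(g_k+H_kd_k)=g_k^Q+H_k^Qp_k^Q=-\sigma_k\|p_k\|p_k^Q,
\qquad H_k^Q\succeq-\sigma_k\|p_k\|I.
\end{equation}
An inner search adjusts $\delta_k$ until $\sigma_k$ lies in a prescribed interval $I_h$. As in the proof of \cite[Theorem 3.2]{ASODA}, we count outer iterations, take this search to succeed, and at first exclude the hard case $t=0$. We return to that case in Subsection \ref{sec:hard}.

The merit function is $w(x,\mu):=f(x)+\mu\|c(x)\|$. Its model combines a cubic model of $f$ with the linearized constraints, and predicts the decrease
\begin{equation}\label{pred}
\Delta m_k=q_k+\mu_k\alpha_k\|c_k\|,\qquad
q_k:=-g_k^Td_k-\tfrac12d_k^TH_kd_k-\tfrac13\sigma_k\|d_k\|^3.
\end{equation}
Fix $\nu\in(0,1)$, $\tau_1>1$, $\tau_2>0$ and an initial penalty parameter $\mu_{-1}>0$. The update is
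\begin{equation}\label{mu}
\mu_k^c:=\frac{-q_k}{(1-\nu)\alpha_k\|c_k\|},\qquad
\mu_k:=\begin{cases}
\max\{\mu_k^c,\tau_1\mu_{k-1},\mu_{k-1}+\tau_2\}&\text{if }\mu_{k-1}<\mu_k^c,\\
\mu_{k-1}&\text{otherwise},
\end{cases}
\end{equation}
with $\mu_k^c:=0$ if $c_k=0$. Given constants $\kappa_c,\kappa_g,\kappa_H>0$, the iterate $x_k$ is an \emph{$\epsilon$-approximate second-order stationary point} if
\begin{equation}\label{stop}
\|c_k\|\le\kappa_c\epsilon,\qquad \|g_k^Q\|\le\kappa_g\epsilon,\qquad
\lambda_{\min}(H_k^Q)\ge-\kappa_H\sqrt\epsilon.
\end{equation}

\begin{algorithm}[ht]
\caption{ASODA \cite{ASODA}}\label{alg}
Choose $x_0$, $h_{\min}>0$, $0<\eta_1<\eta_2<1$, $\gamma_1>1$, $\gamma_3\ge\gamma_2>1$ and $0<\gamma_4\le1$. Set $I_h=\mathbb R$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $n_k$. Stop if \eqref{stop} holds.
\item Obtain $p_k$ from \eqref{ghm}, with $\delta_k$ chosen so that $\sigma_k\in I_h$. Set $d_k=n_k+p_k$.
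\item Update $\mu_k$ by \eqref{mu}, and set $\rho_k=\big(w(x_k,\mu_k)-w(x_k+d_k,\mu_k)\big)/\Delta m_k$.
\item Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Set
\[
I_h=\begin{cases}
[\max\{\sqrt{h_{\min}},\gamma_4\sigma_k\},\ \sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k/\gamma_1,\ \gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\ \gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}
\]
\end{enumerate}
\end{algorithm}

An iteration of Algorithm \ref{alg} is \emph{successful} if $\rho_k\ge\eta_1$. We write $\mathcal S$ for the set of successful iterations.

\section{Global iteration complexity analysis}\label{sec3}

We use the assumptions of \cite{ASODA}, with constants independent of $k$ and $\epsilon$.
\begin{description}
\item[(G1)] The maps $g$, $\nabla c_i$, $\nabla^2f$, $\nabla^2c_i$ and $Q$ are Lipschitz continuous on an open set containing the segments $[x_k,x_{k+1}]$.
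\item[(G2)] $f_k\ge f_{\min}$, and $\|g_k\|$ and $\|c_k\|$ are bounded.
\item[(G3)] $\|H_k\|$ is bounded.
\item[(G4)] $\|n_k^c\|\le\kappa_{\rm n}\|c_k\|$.
\item[(H)] $h_{\min}\le h_k\le\kappa_{\rm h}$.
\end{description}

\begin{remark}
The upper bound in (H) is the hypothesis $\kappa_{\rm h}=\mathcal O(1)$ of \cite[Theorem 3.2]{ASODA}. The lower bound is treated there as a property of the algorithm (see the proofs of Lemmas 3.13 and 3.17). It amounts to truncating every $I_h$ at $\sqrt{h_{\min}}$. The segments in (G1) are implicit in the Taylor expansions of that paper.
\end{remark}

It remains to say in what sense $H_k$ approximates the Lagrangian Hessian. Let $y_k:=(A_kA_k^T)^{-1}A_kg_k$ be the least-squares multiplier, so that $\nabla_x\mathcal L(x_k,y_k)=Q_kQ_k^Tg_k$.
\begin{description}
\item[(G5)] There is a constant $M$ such that each $k\in\mathcal S$ satisfies \emph{at least one} of the following two conditions:
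\begin{subequations}
\begin{gather}
\|y_k\|\le M\quad\text{and}\quad
\big\|\big(H_k-\nabla^2_{xx}\mathcal L(x_k,y_k)\big)d_k\big\|\le M\|d_k\|^2;\label{G5a}\\
\|g_{k+1}^Q-g_k^Q-H_k^Qp_k^Q\|\le M\big(\|d_k\|^2+\|c_k\|\|d_k\|\big).\label{G5b}
\end{gather}
\end{subequations}
\end{description}

\begin{remark}
Condition \eqref{G5a} is the constrained form of the Hessian condition in \cite{CGT}. It holds, for example, if the singular values of $A_k$ stay away from zero and $H_k=\nabla_{xx}^2\mathcal L(x_k,\lambda_k)$ with $\|\lambda_k-y_k\|\lesssim\|d_k\|$. Condition \eqref{G5b} is the inequality asserted just before Lemma 3.16 of \cite{ASODA} and used in its proof. We admit it only so that no case of the original argument is lost. The proof under \eqref{G5a} makes no use of it.
\end{remark}

\subsection{Preliminary results}

By (G2), (G4), (H) and \eqref{alpha},
\begin{equation}\label{normal}
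\|n_k\|\le\|n_k^c\|\lesssim\|c_k\|\lesssim1
\qquad\text{and}\qquad 1\lesssim\alpha_k\le1.
\end{equation}
The first lemma bounds the sum of the quantities $E_k=\|c_k\|+\|d_k\|^3$.

\begin{lemma}\label{lem:sum}
Assume (G1)--(G4) and (H). Then $\sum_{k\in\mathcal S}E_k\lesssim1$.
\end{lemma}

\begin{proof}
We first bound $q_k$ from below, omitting the index $k$. Multiplying the equation in \eqref{opt} by $p^Q$ and using the matrix inequality there, we get
\begin{equation}\label{tang}
-(g+Hn)^Tp-\tfrac12p^THp=\sigma\|p\|^3+\tfrac12p^THp\ge\tfrac12\sigma\|p\|^3.
\end{equation}
Since $\|d\|^2=\frac89\big(\frac98\|p\|^2\big)+\frac19\big(9\|n\|^2\big)$, convexity of $s\mapsto s^{3/2}$ gives $\frac13\|d\|^3\le\frac38\|p\|^3+\|n\|^3$. Hence, by (G2), (G3), (H) and \eqref{normal}, there is a constant $\kappa>0$ such that
\begin{equation}\label{key}
q\ \ge\ \tfrac18\sigma\|p\|^3-g^Tn-\tfrac12n^THn-\sigma\|n\|^3
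\ \ge\ \tfrac18\sigma\|p\|^3-\kappa\|c\|.
\end{equation}

This inequality has two consequences. First, $\mu_k^c\le\kappa/((1-\nu)\alpha_k)\le\bar\mu$ for a constant $\bar\mu$. The penalty parameter increases only when $\mu_{k-1}<\mu_k^c$, so
\[
\mu_{-1}\le\mu_k\le\max\{\mu_{-1},\tau_1\bar\mu,\bar\mu+\tau_2\}.
\]
Second, we have $\Delta m_k\ge\nu\mu_k\alpha_k\|c_k\|$. This follows from $\mu_k\ge\mu_k^c$ if $c_k\neq0$, and from \eqref{key} if $c_k=0$. Thus $\|n_k\|^3\lesssim\|c_k\|\lesssim\Delta m_k$. As $q_k\le\Delta m_k$, \eqref{key} and (H) also give $\|p_k\|^3\lesssim\Delta m_k$. Altogether,
\begin{equation}\label{Ek}
E_k\lesssim\Delta m_k/\mu_k.
\end{equation}
In particular $\rho_k$ is well defined, since $E_k=0$ and \eqref{opt} would imply \eqref{stop}.

Finally, let $W_k:=(f_k-f_{\min})/\mu_{k-1}+\|c_k\|\ge0$. Because $\mu_k\ge\mu_{k-1}$,
\[
W_k-W_{k+1}\ge\frac{w(x_k,\mu_k)-w(x_{k+1},\mu_k)}{\mu_k}.
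\]
The right side is at least $\eta_1\Delta m_k/\mu_k$ for $k\in\mathcal S$, and is zero otherwise. Summing gives $\sum_{k\in\mathcal S}\Delta m_k/\mu_k\le W_0/\eta_1$, and \eqref{Ek} finishes the proof.
\end{proof}

The second lemma bounds the reduced gradient after a successful step. We expand the gradient of the Lagrangian with the multiplier held fixed, so that neither the basis $Q$ nor the normal step is differentiated.

\begin{lemma}\label{lem:grad}
Assume (G1)--(G5) and (H). If $j<k$ are consecutive elements of $\mathcal S$, then
\[
\|g_k^Q\|\lesssim\|d_j\|^2+\|c_j\|+\|c_k\|.
\]
\end{lemma}

\begin{proof}
We have $x_k=x_{j+1}=x_j+d_j$. By (G3) and \eqref{normal}, both $g_k^Q$ and $g_{j+1}^Q$ lie within $\mathcal O(\|c_k\|)$ of $Q_k^Tg_k$. It therefore suffices to bound any one of these three vectors. By \eqref{opt} and (H),
\begin{equation}\label{res}
\|Q_j^T(g_j+H_jd_j)\|=\|g_j^Q+H_j^Qp_j^Q\|\lesssim\|d_j\|^2.
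\end{equation}

Suppose that \eqref{G5a} holds at $j$, and put $P:=Q_jQ_j^T$. The function $\mathcal L(\cdot,y_j)$ has gradient $Pg_j$ at $x_j$. Its Hessian is Lipschitz, uniformly in $j$, by (G1) and $\|y_j\|\le M$. Taylor's formula and \eqref{G5a} give a vector $e$ with $\|e\|\lesssim\|d_j\|^2$ and
\[
g_k-A_k^Ty_j=Pg_j+H_jd_j+e=P(g_j+H_jd_j)+(I-P)H_jd_j+e.
\]
Multiply by $Q_k^T$. Since $Q_k^TA_k^T=0$ and $Q_k^T(I-P)=(Q_k-Q_j)^T(I-P)$,
\[
\|Q_k^Tg_k\|\le\|Q_j^T(g_j+H_jd_j)\|+\|Q_k-Q_j\|\,\|H_jd_j\|+\|e\|\lesssim\|d_j\|^2,
\]
by \eqref{res}, (G1) and (G3).

If instead \eqref{G5b} holds at $j$, then \eqref{res} gives $\|g_{j+1}^Q\|\lesssim\|d_j\|^2+\|c_j\|\|d_j\|\lesssim\|d_j\|^2+\|c_j\|$.
\end{proof}

\subsection{Global iteration complexity}

We combine the three residuals in \eqref{stop} into
\[
R_k:=\|c_k\|+\|g_k^Q\|^{3/2}+\big[-\lambda_{\min}(H_k^Q)\big]_+^3.
\]

\begin{theorem}\label{thm:main}
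Assume (G1)--(G5) and (H). Then $\sum_{k\in\mathcal S}R_k\lesssim1$. For $\epsilon\in(0,1]$, ASODA reaches an iterate satisfying \eqref{stop} within $\mathcal O(\epsilon^{-3/2})$ iterations.
\end{theorem}

\begin{proof}
By \eqref{opt} and (H), $[-\lambda_{\min}(H_k^Q)]_+\lesssim\|d_k\|$. Also $\|c_i\|^{3/2}\lesssim\|c_i\|$ for every $i$, by (G2). Lemma \ref{lem:grad} therefore gives
\[
R_k\lesssim E_j+E_k
\]
for consecutive elements $j<k$ of $\mathcal S$. For the first element of $\mathcal S$ we have $R_k\lesssim1$, by (G2)--(G4). The bound on the sum now follows from Lemma \ref{lem:sum}.

Every $k\in\mathcal S$ fails the test \eqref{stop}, so
\[
R_k\ge\min\{\kappa_c,\kappa_g^{3/2},\kappa_H^3\}\,\epsilon^{3/2}.
\]
Hence $|\mathcal S|\lesssim\epsilon^{-3/2}$. An unsuccessful iteration multiplies $\sigma_k$ by at least $\gamma_2$. By (H), at most $\ell:=1+\log(\kappa_{\rm h}/h_{\min})/(2\log\gamma_2)$ such iterations occur in a row. The total number of iterations is thus at most $|\mathcal S|+\ell(|\mathcal S|+1)\lesssim\epsilon^{-3/2}$.
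\end{proof}

This completes the proof of the main theorem. The rest of the paper is not needed for it.

\begin{remark}
With separate tolerances $\epsilon_c,\epsilon_g,\epsilon_H\in(0,1]$ in \eqref{stop}, the same count gives $\mathcal O(\max\{\epsilon_c^{-1},\epsilon_g^{-3/2},\epsilon_H^{-3}\})$, the order found in \cite{DO}. The inner search may also miss $I_h$ by a tolerance $\sigma_b\le(\gamma_2-1)\sqrt{h_{\min}}/2$. The only effect is to replace $\gamma_2$ by $(1+\gamma_2)/2$ in $\ell$.
\end{remark}

\subsection{The hard case}\label{sec:hard}

In the hard case, $\lambda_1:=\lambda_{\min}(H_k^Q)$ is negative and has a unit eigenvector $u\perp g_k^Q$. Algorithm 2 of \cite{ASODA} then replaces $g_k^Q$ in \eqref{ghm} by $g_k^Q+\xi u$, where
\[
\xi:=\frac{\varsigma\lambda_1^2}{\gamma_3^2\sigma_{k-1}^2},
\]
and seeks $\sigma_k\in[\gamma_2\sigma_{k-1},\gamma_3\sigma_{k-1}]$. It applies the same penalty update and ratio test, and repeats until a step is accepted. We count each attempt as an iteration, so the assumptions refer to these attempts too. The restriction on $\varsigma$ below is that of \cite[Theorem 3.5]{ASODA}. No lower bound on $|\lambda_1|$ is needed.

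\begin{theorem}
If $0<\varsigma\le\sqrt{h_{\min}}/6$, then Theorem \ref{thm:main} remains true when hard-case attempts are included.
\end{theorem}

\begin{proof}
Consider one attempt and omit the index $k$. Put $\theta=\sigma\|p\|$ and $B=H^Q+\theta I$. In place of \eqref{opt} we have
\[
Bp^Q=-g^Q-\xi u,\qquad B\succeq0.
\]
The curvature bound $|\lambda_1|\le\sigma\|p\|$ is unchanged, and it implies $\xi\le\varsigma\|p\|^2\le\frac16\sigma\|p\|^2$. So \eqref{res} still holds.

Let $a:=u^Tp^Q$. Then $(\lambda_1+\theta)a=-\xi$, and hence $(p^Q)^TBp^Q\ge(\lambda_1+\theta)a^2=-\xi a$. The left side of \eqref{tang} equals
\[
\tfrac12(p^Q)^TBp^Q+\xi a+\tfrac12\sigma\|p\|^3
\ \ge\ \tfrac12\xi a+\tfrac12\sigma\|p\|^3\ \ge\ \tfrac5{12}\sigma\|p\|^3.
\]
Thus \eqref{key} holds with $\frac1{24}$ in place of $\frac18$. A rejection still multiplies $\sigma$ by at least $\gamma_2$, and the preceding proofs apply as written.
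\end{proof}

\section{Examples}\label{sec4}

We show that (G1)--(G4) and (H) alone do not imply the $\mathcal O(\epsilon^{-3/2})$ bound, and that neither half of \eqref{G5a} can be omitted. The two examples have the same iterates. The second prescribes derivatives along a given sequence, in the manner of \cite{CGTslow}.

Write $x=(r,z)$ and work on $C=(\frac12,\infty)\times(-1,1)$. Let $f(r,z)=\phi(r)+z$, where $\phi$ is smooth and $\phi(r)=2r^{-1/2}$ for $r\ge\frac12$. Define $r_k$ and $s_k>0$ by
\[
r_0=1,\qquad s_k(2+s_k)=r_k^{-3/2},\qquad r_{k+1}=r_k+s_k.
\]
Then $\frac13r_k^{-3/2}\le s_k\le\frac12r_k^{-3/2}$, the $s_k$ decrease, and $r_k\to\infty$. In both examples we shall have
\begin{equation}\label{exdata}
c_k=0,\qquad Q_k=(1,0)^T,\qquad H_k^Q=2\qquad\text{at }x_k=(r_k,0).
\end{equation}

These data force slow convergence. They give $n_k=0$ and $g_k^Q=-r_k^{-3/2}$. For $\delta_k=(r_k^{-3/2}-1)s_k$, the matrix $F_k+s_kI$ is positive semidefinite with kernel spanned by $[s_k;1]$. Hence $p_k^Q=s_k$ and $\sigma_k=1$. Since $0<\phi''\le\frac32$ on $[1,\infty)$, we have $\rho_k\ge1$. With $h_{\min}=1$ the next interval is $I_h=\{1\}$. So ASODA generates the points $x_k$, and (G2), (G4) and (H) hold with $\kappa_{\rm h}=1$.

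As $r_{k+1}\le\frac32r_k$, we have $r_{k+1}^{5/2}-r_k^{5/2}\le\frac52r_{k+1}^{3/2}s_k<3$. Therefore
\[
\|g_k^Q\|=r_k^{-3/2}\ge(1+3k)^{-3/5},
\]
and \eqref{stop} requires $\Omega(\epsilon^{-5/3})$ iterations. Inequality \eqref{G5b} fails for large $k$, since its left side is at least $s_k/2$ and its right side is $Ms_k^2$.

\begin{example}[Bounded multipliers, inaccurate Hessian]
Take $c(r,z)=z$ and $H_k=2I$. Then \eqref{exdata}, (G1) and (G3) hold, and $y_k=1$.
\end{example}

\begin{example}[Exact Hessian, unbounded multipliers]
Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)=1$. Put
\[
\psi(r):=\sum_{k\ge0}\big(2-\phi''(r_k)\big)s_k^2\,\chi\Big(\frac{r-r_k}{s_k}\Big),
\qquad c(r,z):=e^{-r}\big(z-\psi(r)\big).
\]
The summands have disjoint supports. Hence $\psi$, $\psi'$ and $\psi''$ are bounded, and $|\psi'''(r)|=\mathcal O(r^{3/2})$. All derivatives of $c$ up to order three are therefore bounded on $C$. We have $\nabla c=e^{-r}(-b,1)^T$ with the Lipschitz function $b=z-\psi+\psi'$. So $Q=(1,b)^T/\sqrt{1+b^2}$ is Lipschitz, and (G1) holds.

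At $r_k$ we have $\psi=\psi'=0$ and $\phi''+\psi''=2$. Thus $y_k=e^{r_k}$ and
\[
H_k:=\nabla_{xx}^2\mathcal L(x_k,y_k)=\begin{bmatrix}2&1\\1&0\end{bmatrix},
\]
which gives \eqref{exdata} and (G3).
\end{example}

\section{Conclusion}\label{sec5}

The $\mathcal O(\epsilon^{-3/2})$ bound for ASODA follows from one telescoping sum and one Taylor expansion, once the required accuracy of the model Hessian is stated. The same argument allows separate tolerances and includes the hard case. As in \cite{ASODA}, the upper bound on the regularization parameter is a hypothesis. We have not addressed when it holds, nor the cost of the inner search for $\delta_k$.

\end{document}
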